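\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym,cite}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Question}{Question}[section]

\def\ep{\hbox{ }\hfill$\Box$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title{Best Constants for Variational Inequalities with Strictly Positive Definite Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang, Huang and Qi proved that a tensor variational inequality (TVI) with a strictly positive definite tensor has a unique solution on any closed convex set containing the origin, although the mapping is not strongly monotone when the order exceeds two. In this paper, we determine how far this conclusion can be strengthened for tensors $\A$ of order $m=2k+2\geq4$ that are strictly positive definite on $\R^n$. On any nonempty closed convex set, the solution $x(q)$ satisfies
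$$
\|x(q)-x(q')\|^{m-1}\leq\binom{2k}{k}^2\frac{\|q-q'\|}{\min_{\|v\|=1}\A v^m},
$$
and for every such set of dimension at least two we construct a tensor that attains equality. For symmetric tensors, the best factor is $\frac{4(2k-3)}{k^2-k-1}\binom{2k-2}{k-1}^2$. Both factors grow exponentially faster than the factor $2^{m-2}$ that is valid for sums of $m$th powers. The proofs rest on a description of the restrictions of these tensors to lines. The same description gives the best constant in Clarkson's inequality for polynomial norms of each even degree $m\geq4$.
\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Tensor variational inequality, strictly positive definite tensor, H\"older stability, best constant, orthogonal polynomial, polynomial norm.\vspace{3mm}

\noindent{\bf AMS subject classifications:}\hspace{2mm} 90C33, 90C31, 15A69, 41A44.
\end{abstract}

\newpage

\section{Introduction}

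Strong monotonicity has two standard consequences for a variational inequality: the solution exists and is unique, and it depends on the constant term in a Lipschitz way with an explicit constant \cite{FP}. For the tensor variational inequality (TVI), whose mapping is $\A x^{m-1}+q$, Wang, Huang and Qi \cite{WHQ} observed that strong monotonicity fails near the origin when $m>2$. They introduced strictly positive definite tensors, and recovered the first consequence for them on closed convex sets containing $0$ \cite[Theorem 4.3]{WHQ}. This global uniqueness and solvability (GUS-property) had been studied for tensor complementarity problems in \cite{BHW}.

Less is known about the second consequence. Hieu \cite{H} proved continuity and local upper H\"older estimates for solution maps of polynomial variational inequalities, with unspecified exponent and constant. The error bounds for convex polynomials in \cite{Y,YLP} concern the exponent rather than the constant. An explicit constant is available when $\A$ is symmetric and $\A x^m$ is a sum of $m$th powers of linear forms, with $m$ even. In that case a classical inequality from the theory of the $p$-Laplacian \cite{L} gives
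\begin{equation}\label{intro}
(x-y)^\top(\A x^{m-1}-\A y^{m-1})\geq c\,\A(x-y)^m
\end{equation}
with $c=2^{2-m}$.

Symmetric strictly positive definite tensors also occur in Banach space theory, as norms whose $m$th power is a polynomial. Reznick \cite{R} proved that these norms are uniformly convex and obey weakened forms of Clarkson's inequalities. For $m\leq6$, they satisfy
\begin{equation}\label{clarkson}
\tfrac12\left(\|u+v\|^m+\|u-v\|^m\right)\geq\|u\|^m+\kappa\|v\|^m
\end{equation}
with $\kappa=1$. Gonzalo, Jaramillo and Y\'a\~nez \cite[Section 5]{GJY} showed that the modulus of convexity has power type $m$, and asked about a constant $\kappa$ depending only on $m$. El Khadir \cite{E} studied best constants in related inequalities of Cauchy--Schwarz type. As far as we know, the best constants in (\ref{intro}) and (\ref{clarkson}) have not been determined for general $m$.

In this paper, we determine them. Let $m=2k+2\geq4$. Over all tensors that are strictly positive definite on $\R^n$, $n\geq2$, and over the symmetric ones among them, the best constants in (\ref{intro}) are, respectively,
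\begin{equation}\label{constants}
c_m=\binom{2k}{k}^{-2}\qquad\mbox{and}\qquad s_m=\frac{k^2-k-1}{4(2k-3)}\binom{2k-2}{k-1}^{-2}.
\end{equation}
Our main result, Theorem \ref{stability}, shows that for these two classes the same numbers give the best global stability estimate for the TVI on \emph{each} closed convex set of dimension at least two. We also find the best constant $\kappa_m$ in (\ref{clarkson}). The first values are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$m$&4&6&8&10\\\hline
$2^{2-m}$&$1/4$&$1/16$&$1/64$&$1/256$\\
$s_m$&$1/4$&$1/16$&$5/432$&$11/8000$\\
$c_m$&$1/4$&$1/36$&$1/400$&$1/4900$\\
$\kappa_m$&$1$&$1$&$47/54$&$13/25$
\end{tabular}
\end{center}
Thus the classical constant first fails at order six, and at order eight for symmetric tensors. By Stirling's formula, $c_m\sim8\pi m4^{-m}$ and $s_m\sim mc_m$.

The validity of (\ref{intro}) with $c=c_m$ is the easy part. It follows from Chebyshev's theorem on monotone polynomials \cite{C} after restriction to a line, a device also used for convex polynomials in \cite{R,GJY,ACZ}. The difficulty is to decide which polynomials occur on a line when the mapping is homogeneous and monotone on the whole space. We show that without symmetry there is no restriction beyond monotonicity. With symmetry there is, up to closure, exactly one more, a reversed Newton inequality. We then solve Chebyshev's problem under this constraint.

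Section 2 collects definitions and classical tools. In Section 3, we construct tensors with a prescribed restriction to a line and solve the constrained extremal problem. In Section 4, we derive the best constants. Section 5 contains concluding remarks and two questions.

\section{Preliminaries}

In this section, we fix the notation and state the known results that we need.

Let $\T_{m,n}$ be the set of real tensors $\A=(a_{i_1\cdots i_m})$ of order $m\geq3$ and dimension $n$. For $x\in\R^n$, put
$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^na_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^\top\A x^{m-1}.
$$
Every homogeneous polynomial mapping $F:\R^n\to\R^n$ of degree $m-1$ has the form $\A x^{m-1}$. If $F=\frac1m\nabla f$ for a form $f$, then $\A$ can be taken symmetric, and $\A x^m=f(x)$. Except in the discussion of polynomial norms, $\|\cdot\|$ is the Euclidean norm. We write
$$
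\lambda(\A)=\min_{\|x\|=1}\A x^m,\qquad D(x,y)=(x-y)^\top(\A x^{m-1}-\A y^{m-1}).
$$
Given $X\subseteq\R^n$ and $q\in\R^n$, the TVI$(X,\A,q)$ asks for a point $x\in X$ such that
$$
(y-x)^\top(\A x^{m-1}+q)\geq0\quad\mbox{for all }y\in X.
$$

\begin{Definition}{\rm\cite{WHQ}}
A tensor $\A\in\T_{m,n}$ is
\begin{itemize}
\item[(i)]{\bf positive definite} if $\lambda(\A)>0$;
\item[(ii)]{\bf strictly positive definite on $X$} if $D(x,y)>0$ for all distinct $x,y\in X$;
\item[(iii)]{\bf strictly positive definite} if it is strictly positive definite on $\R^n$.
\end{itemize}
\end{Definition}

Since $D(x,0)=\A x^m$, (iii) implies (i), and (i) forces $m$ to be even.

\begin{Lemma}\label{exist}{\rm\cite[Theorem 2.3.3]{FP}}
Let $X\subseteq\R^n$ be nonempty, closed and convex, and let $F:X\to\R^n$ be continuous. Suppose that, for some $c>0$ and $\xi>1$, we have $(x-y)^\top(F(x)-F(y))\geq c\|x-y\|^\xi$ for all $x,y\in X$. Then the variational inequality defined by $X$ and $F$ has exactly one solution.
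\end{Lemma}

The next lemma is a standard compactness argument.

\begin{Lemma}\label{compact}
Let $\phi$ and $\psi\geq0$ be continuous on a compact set $K$, with $\phi>0$ at every zero of $\psi$. Then $\phi+M\psi>0$ on $K$ for all large $M$.
\end{Lemma}
{\bf Proof.} The open sets $\{\phi+M\psi>0\}$ increase with $M$ and cover $K$.\ep
\medskip

By a \emph{weight} we mean a continuous function $w$ on a compact interval that is positive in the interior. Its monic orthogonal polynomials are denoted by $\pi_j$. They have real simple zeros and satisfy
$$
t\pi_j=\pi_{j+1}+a_j\pi_j+b_j\pi_{j-1},\qquad h_j:=\int\pi_j^2w,\qquad b_j=h_j/h_{j-1}\quad(j\geq1).
$$
If $R$ has degree at most $j$ and its coefficient of $t^j$ is $\alpha$, then $\int R^2w\geq\alpha^2h_j$, with equality only for $R=\alpha\pi_j$. For the Jacobi weight $t^i(1-t)^l$ on $[0,1]$, with $i,l\in\{0,1\}$, one has \cite[Chapter IV]{S}
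\begin{equation}\label{jacobi}
h_j=\frac{j!\,(j+i)!\,(j+l)!\,(j+i+l)!}{(2j+i+l)!\,(2j+i+l+1)!}.
\end{equation}

We extend the definition of $c_m$ to all $m\geq3$ by
$$
c_m=\binom{m-2}{\lfloor(m-2)/2\rfloor}^{-2}.
$$
The following result goes back to Chebyshev \cite{C}. We recall its short proof.

\begin{Lemma}\label{cheb}
Let $P$ be a polynomial of degree at most $m-2$ that is nonnegative on $[0,1]$, and let $\ell$ be its coefficient of $t^{m-2}$. Then $(m-1)\int_0^1P\geq c_m|\ell|$. Equality holds for some such $P$ with $\ell=1$. If $m=2k+2$, it holds for $P=\pi_k^2$, where $\pi_k$ is the monic Legendre polynomial of $[0,1]$.
\end{Lemma}
{\bf Proof.} We use the theorem of Luk\'acs \cite[Theorem 1.21.1]{S}. If $m=2k+2$, it gives $P=R^2+t(1-t)S^2$ with $R=\alpha t^k+\cdots$ and $S=\beta t^{k-1}+\cdots$. By (\ref{jacobi}),
$$
(m-1)\int_0^1P\geq c_m\Bigl(\alpha^2+\frac{k+1}{k}\beta^2\Bigr).
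$$
If $m=2k+3$, it gives $P=tR^2+(1-t)S^2$ with $R=\alpha t^k+\cdots$ and $S=\beta t^k+\cdots$, and the lower bound is $c_m(\alpha^2+\beta^2)$. In both cases $\ell=\alpha^2-\beta^2$. Equality holds when $S=0$ and $R$ is the corresponding monic orthogonal polynomial.\ep

\section{Profiles of Strictly Positive Definite Tensors}

In this section, we study the restriction of a tensor to a line.

\begin{Definition}
For $\A\in\T_{m,n}$ and $u,v\in\R^n$ with $v\neq0$, the polynomial
$$
P_{u,v}(t)=\frac1{m-1}\,\frac{d}{dt}\,v^\top\A(u+tv)^{m-1}
$$
is called a {\bf profile} of $\A$.
\end{Definition}

A profile has degree at most $m-2$, and its coefficient of $t^{m-2}$ is $\A v^m$. If $\A$ is strictly positive definite on a segment of the line $u+\R v$, then $P_{u,v}\geq0$ on the corresponding interval. Moreover,
\begin{equation}\label{DP}
D(u+v,u)=(m-1)\int_0^1P_{u,v}(t)\,dt.
\end{equation}
For the rest of this section, $m=2k+2\geq4$.

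\subsection{Tensors with a Prescribed Profile}

Let $e_1,e_2$ be the standard basis of $\R^2$. We call $\A\in\T_{m,2}$ \emph{reflection invariant} if the first component of $\A x^{m-1}$ is odd in $x_1$ and even in $x_2$, and the second is even in $x_1$ and odd in $x_2$.

\begin{Theorem}\label{general}
Let $P$ be a monic polynomial of degree $2k$ that is nonnegative on $\R$. Then there is a strictly positive definite $\A\in\T_{m,2}$ with $P_{e_2,e_1}=P$. If $P$ is even, then $\A$ can be chosen reflection invariant with $\lambda(\A)=1$.
\end{Theorem}
{\bf Proof.} Put $E(x)=(m-1)x_2^{2k}P(x_1/x_2)$. This is a nonnegative binary form, so $E=R^2+S^2$ with forms $R,S$ of degree $k$. Define forms of degree $m-1$ by
$$
F_1=\int_0^{x_1}E(t,x_2)\,dt,\qquad H=\int_0^{x_1}\partial_2F_1(t,x_2)\,dt,
$$
$$
F_2=2Lx_2E-H+Mx_2^{m-1},
$$
where $L$ and $M$ are constants to be chosen. Let $\A x^{m-1}=F(x)=(F_1,F_2)^\top$. Since $\partial_1F_1=E$, we have $P_{e_2,e_1}=P$. Also,
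$$
\partial_2F_1+\partial_1F_2=2Lx_2\partial_1E=4Lx_2(R\,\partial_1R+S\,\partial_1S).
$$
Hence, for $d\in\R^2$,
\begin{equation}\label{sos}
d^\top\nabla F(x)d=(Rd_1+2Lx_2d_2\,\partial_1R)^2+(Sd_1+2Lx_2d_2\,\partial_1S)^2+Gd_2^2,
\end{equation}
where
$$
G=\partial_2F_2-4L^2x_2^2\left[(\partial_1R)^2+(\partial_1S)^2\right].
$$
The form $G$ has degree $m-2$, and depends on $M$ only through the term $(m-1)Mx_2^{m-2}$. Furthermore,
$$
G(\pm1,0)=2L(m-1)-\partial_2H(1,0).
$$
Take $L$ so large that this number is positive. By Lemma \ref{compact} on the unit circle, $G>0$ on $\R^2\setminus\{0\}$ for all large $M$.

Let $x\neq y$ and $d=x-y$, so that $D(x,y)=\int_0^1d^\top\nabla F(y+td)d\,dt$. If $d_2\neq0$, then by (\ref{sos}) the integrand is positive except for at most one $t$. If $d_2=0$, the integrand is $E(y+td)d_1^2$, which is a nonzero nonnegative polynomial in $t$. Thus $\A$ is strictly positive definite.

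Suppose now that $P$ is even. Then $E$ is even in each variable, and the formulas for $F_1$ and $F_2$ show that $\A$ is reflection invariant. The form $x_1F_1-x_2H-\|x\|^m$ is even in $x_2$ and vanishes for $x_2=0$. So it equals $x_2^2\Phi$ for a form $\Phi$ independent of $L$ and $M$, and
$$
\A x^m-\|x\|^m=x_2^2\left(\Phi+2LE+Mx_2^{m-2}\right).
$$
By the same argument as before, the last factor is positive on the unit circle if first $L$ and then $M$ is taken large enough. Since $\A e_1^m=1$, we obtain $\lambda(\A)=1$.\ep
\medskip

For symmetric tensors there is an obstruction. Given a real monic polynomial $P=t^N+p_1t^{N-1}+p_2t^{N-2}+\cdots$ with complex zeros $r_1,\ldots,r_N$ of mean $\mu$, define
\begin{equation}\label{V}
V(P)=\sum_{i=1}^N(r_i-\mu)^2=\frac{N-1}{N}p_1^2-2p_2,
\end{equation}
with $V(P)=0$ if $N\leq1$. Newton's inequality says that $V(P)\geq0$ when all zeros are real. The profiles of symmetric tensors satisfy the reverse inequality. The cone of the polynomials $\A(u+tv)^m$ was studied in \cite{R}; the next theorem describes their second derivatives up to closure.

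\begin{Theorem}\label{symmetric}
Let $P$ be a monic polynomial of degree $2k$.
\begin{itemize}
\item[(i)] If $P$ is a profile of a symmetric strictly positive definite $\A\in\T_{m,n}$, then $P\geq0$ on $\R$, $V(P)\leq0$, and $P$ vanishes at no more than one real point.
\item[(ii)] If $P>0$ on $\R$ and $V(P)<0$, then $P$ is a profile of a symmetric strictly positive definite $\A\in\T_{m,2}$. If $P$ is also even and $\varepsilon>0$, then $\A$ can be chosen reflection invariant with $P_{e_2,e_1}=P$ and $\lambda(\A)>1-\varepsilon$.
\end{itemize}
\end{Theorem}
{\bf Proof.} (i) The Jacobian of $\A x^{m-1}$ is the symmetric matrix $(m-1)\A x^{m-2}$, and it is positive semidefinite by monotonicity. Write
$$
P(t)=P_{u,v}(t)=v^\top[\A(u+tv)^{m-2}]v\geq0,\qquad B=\A v^{m-2}.
$$
Expanding in $t$, we find $v^\top Bv=1$, $p_1=2k\,u^\top Bv$ and $p_2=k(2k-1)u^\top Bu$. The Cauchy--Schwarz inequality for $B$ gives
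$$
V(P)=2k(2k-1)\left[(u^\top Bv)^2-u^\top Bu\right]\leq0.
$$
If $P(t)=0$ and $z=u+tv$, then semidefiniteness gives $[\A z^{m-2}]v=0$, and so $v^\top\A z^{m-1}=0$. The last expression is strictly increasing in $t$, so this happens for at most one $t$.

(ii) A translation of $t$ amounts to moving $u$ along the line, and does not change $V(P)$. We may therefore assume that $p_1=0$, and then $p_2>0$. Let $g''=m(m-1)P$ with $g(0)=g'(0)=0$, and put
$$
f_0(x)=x_2^mg(x_1/x_2)=x_1^m+g_2x_1^{m-2}x_2^2+\cdots,\qquad f=f_0+Mx_2^m.
$$
Here $g_2$ is a positive multiple of $p_2$. The form $\partial_1^2f=\partial_1^2f_0$ is positive on the unit circle, because $P$ is monic and positive. Moreover,
\begin{equation}\label{det}
\det\nabla^2f=\det\nabla^2f_0+Mm(m-1)x_2^{m-2}\,\partial_1^2f_0,
\end{equation}
and $\det\nabla^2f_0(\pm1,0)=2m(m-1)g_2>0$. By Lemma \ref{compact}, $\nabla^2f$ is positive definite on $\R^2\setminus\{0\}$ for all large $M$. The symmetric tensor with $\A x^m=f(x)$ is then strictly positive definite, and $P_{e_2,e_1}=P$.

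If $P$ is even, no translation is needed and $f$ is even in each variable, so $\A$ is reflection invariant. Finally, Lemma \ref{compact} with $\phi=f_0-1+\varepsilon$ and $\psi=x_2^m$ gives $\lambda(\A)>1-\varepsilon$ for all large $M$.\ep
\medskip

Reflection invariant tensors extend to any dimension by rotation.

\begin{Lemma}\label{lift}
Let $\A\in\T_{m,2}$ be strictly positive definite and reflection invariant, and let $n\geq2$. Then there is a strictly positive definite $\tilde\A\in\T_{m,n}$ such that $\lambda(\tilde\A)=\lambda(\A)$ and $\tilde\A(x,0)^{m-1}=(\A x^{m-1},0)$ for all $x\in\R^2$. If $\A$ is symmetric, then $\tilde\A$ can be taken symmetric.
\end{Lemma}
{\bf Proof.} Write $\A x^{m-1}=(F_1,x_2\Psi)^\top$, where $F_1$ and $\Psi$ are even in $x_2$. Since $D((t,r),(t,-r))=4r^2\Psi(t,r)$, we have $\Psi(t,r)>0$ for $r\neq0$, and $\Psi\geq0$ everywhere. For $(t,z)\in\R\times\R^{n-1}$, put
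$$
\tilde\A(t,z)^{m-1}=\bigl(F_1(t,\|z\|),\ \Psi(t,\|z\|)z\bigr).
$$
This is a homogeneous polynomial mapping. Let $\tilde D$ be the function $D$ of $\tilde\A$. With $r=\|z\|$ and $r'=\|z'\|$, we have
$$
\tilde D((t,z),(t',z'))=D((t,r),(t',r'))+[\Psi(t,r)+\Psi(t',r')](rr'-z^\top z').
$$
Both terms are nonnegative. The first is positive unless $(t,r)=(t',r')$, and in that case the second is positive unless $z=z'$. So $\tilde\A$ is strictly positive definite. Next, $\tilde\A(t,z)^m=\A(t,\|z\|)^m$, which gives $\lambda(\tilde\A)=\lambda(\A)$. If $\A$ is symmetric, the new mapping is $1/m$ times the gradient of this form.\ep

\subsection{A Constrained Chebyshev Problem}

Theorem \ref{symmetric} leads to the following problem. Let $\mathcal P_k$ be the set of monic polynomials $P$ of degree $2k$ with $P\geq0$ on $\R$ and $V(P)\leq0$. For a weight $w$, we seek
$$
\Lambda_k(w)=\inf\Bigl\{\int Pw:\ P\in\mathcal P_k\Bigr\}.
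$$
This quantity is unchanged by translations and reflections of the variable.

\begin{Proposition}\label{extremal}
The infimum is attained, and every minimizer is divisible by $\pi_{k-1}^2$. We have $\Lambda_1(w)=h_1$ and, for $k\geq2$,
\begin{equation}\label{Lambda}
\Lambda_k(w)=h_{k-1}\Bigl[b_k+b_{k-1}+V(\pi_{k-1})+\frac{k-1}{2k-1}\Delta^2\Bigr],
\end{equation}
where $\Delta$ is $a_{k-1}$ minus the mean of the zeros of $\pi_{k-1}$. If $w$ is symmetric about the midpoint $t_0$ of its interval, then for all $k\geq1$,
\begin{equation}\label{Lambdaeven}
\Lambda_k(w)=h_{k-1}\Bigl(\sum_{j=1}^kb_j+\sum_{j=1}^{k-2}b_j\Bigr),
\end{equation}
and $\left[(t-t_0)^2+V(\pi_{k-1})\right]\pi_{k-1}^2$ is a minimizer.
\end{Proposition}
{\bf Proof.} A monic nonnegative polynomial of degree $2k$ is the squared modulus of a monic complex polynomial. So it can be written as $P=R^2+S^2$, where $R$ is monic of degree $k$ and $S=\beta t^{k-1}+\cdots$. By (\ref{V}),
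$$
V(P)=V(R^2)-2\beta^2=2V(R)-2\beta^2.
$$
Thus $P\in\mathcal P_k$ if and only if $\beta^2\geq V(R)$. For $k=1$ this is no restriction, and the minimizer is $\pi_1^2$.

Let $k\geq2$. Expand $R=\pi_k+\alpha\pi_{k-1}+\gamma\pi_{k-2}+\cdots$, and compare it with
$$
R_\alpha:=(t-a_{k-1}+\alpha)\pi_{k-1}=\pi_k+\alpha\pi_{k-1}+b_{k-1}\pi_{k-2}.
$$
The second expression in (\ref{V}) gives $V(R)=V(R_\alpha)-2(\gamma-b_{k-1})$. The zeros of $R_\alpha$ are those of $\pi_{k-1}$ together with $a_{k-1}-\alpha$, so the first expression gives
$$
V(R_\alpha)=V(\pi_{k-1})+\frac{k-1}{k}(\Delta-\alpha)^2\geq0.
$$
For $P\in\mathcal P_k$, orthogonality and the inequality $\beta^2\geq V(R)$ now yield
\begin{align*}
\int Pw&\geq h_k+(\alpha^2+\beta^2)h_{k-1}+\gamma^2h_{k-2}\\
&\geq h_{k-1}\left[b_k+b_{k-1}+\alpha^2+V(R_\alpha)\right]+h_{k-2}(\gamma-b_{k-1})^2.
\end{align*}
The minimum of $\alpha^2+\frac{k-1}{k}(\Delta-\alpha)^2$ is $\frac{k-1}{2k-1}\Delta^2$, attained at $\alpha=\frac{k-1}{2k-1}\Delta$. So the right-hand side of (\ref{Lambda}) is a lower bound. Equality holds exactly when $\alpha$ has this value, $R=R_\alpha$, $S=\beta\pi_{k-1}$ and $\beta^2=V(R_\alpha)$. This choice is possible because $V(R_\alpha)\geq0$, and it makes $P$ divisible by $\pi_{k-1}^2$.

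If $w$ is symmetric, we may take $t_0=0$. Then all $a_j$ vanish, $\Delta=0$, and the recurrence gives $\pi_j=t^j-(b_1+\cdots+b_{j-1})t^{j-2}+\cdots$. Hence $V(\pi_{k-1})=2(b_1+\cdots+b_{k-2})$, and the last assertions follow.\ep

\begin{Theorem}\label{weighted}
Let $w$ be a weight. Every profile of a symmetric strictly positive definite $\A\in\T_{m,n}$ satisfies
$$
\int P_{u,v}\,w\geq\Lambda_k(w)\,\A v^m.
$$
The constant cannot be increased, even for $n=2$. If $m\geq8$, the inequality is always strict.
\end{Theorem}
{\bf Proof.} After multiplying $\A$ by a positive number, we may assume that $\A v^m=1$. Then $P_{u,v}\in\mathcal P_k$ by Theorem \ref{symmetric}(i), which proves the inequality. If $k\geq3$, a minimizer has at least $k-1\geq2$ distinct real zeros, so it is not a profile of $\A$.

Let $P$ be a minimizer, and let $t_0$ be the midpoint of the interval of $w$. For $\delta>0$, the polynomial
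\begin{equation}\label{perturb}
P_\delta=P+\delta\left[1+(t-t_0)^{2k-2}\right]
\end{equation}
is monic and positive, and $V(P_\delta)\leq V(P)-2\delta<0$. By Theorem \ref{symmetric}(ii), it is a profile of a symmetric strictly positive definite tensor in $\T_{m,2}$. As $\delta\to0$, we have $\int P_\delta w\to\Lambda_k(w)$.\ep

\section{Best Constants for the TVI}

In this section, we apply these results first to monotonicity, then to the solution of the TVI, and finally to polynomial optimization and polynomial norms.

\subsection{The Best Monotonicity Constants}

The first theorem holds for every order and every convex set.

\begin{Theorem}\label{mono}
Let $m\geq3$, and let $\A\in\T_{m,n}$ be strictly positive definite on a convex set $X$. Then
\begin{equation}\label{monoineq}
D(x,y)\geq c_m\,|\A(x-y)^m|\quad\mbox{for all }x,y\in X.
\end{equation}
\begin{itemize}
\item[(i)] If $m$ is even, equality holds at a pair $x\neq y$ for some tensor that is strictly positive definite on all of $\R^2$.
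\item[(ii)] For every $m\geq3$, the constant cannot be increased even if $X=\R^2_+$ and $\A$ is symmetric with positive entries.
\end{itemize}
\end{Theorem}
{\bf Proof.} Inequality (\ref{monoineq}) follows from (\ref{DP}) and Lemma \ref{cheb}, applied to $P_{y,x-y}$. For (i), apply Theorem \ref{general} to the polynomial $\pi_k^2$ of Lemma \ref{cheb}, and take $y=e_2$ and $x=e_1+e_2$.

For (ii), let $\varepsilon>0$. Adding a small constant to the extremal polynomial of Lemma \ref{cheb}, we obtain a monic $P$ of degree $m-2$, positive on $[0,1]$, with $(m-1)\int_0^1P<c_m+\varepsilon$. Let $g''=m(m-1)P$ and $f(z)=z_2^mg(z_1/z_2)+Mz_2^m$. By the identity (\ref{det}), for large $M$ the Hessian of $f$ is positive definite on $[0,1]\times\{1\}$. By homogeneity, it is positive definite at all nonzero points of the cone $0\leq z_1\leq z_2$.

Hence the symmetric tensor given by $\A x^m=f(x_1,x_1+x_2)$ is strictly positive definite on $\R^2_+$. The term $M(x_1+x_2)^m$ adds $M$ to each entry, so all entries are positive for large $M$. Finally, $\A(e_1-e_2)^m=1$ and $D(e_1,e_2)=(m-1)\int_0^1P<c_m+\varepsilon$.\ep
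\medskip

At order six, where $c_m$ first falls below $2^{2-m}$ among even orders, there is a simple extremal tensor.

\begin{Example}
Let $\A\in\T_{6,2}$ be given by
$$
F(x)=\A x^5=\begin{pmatrix}9x_1^5-10x_1^3x_2^2+5x_1x_2^4\\ 5x_1^4x_2-10x_1^2x_2^3+9x_2^5\end{pmatrix}.
$$
Then $\A$ is strictly positive definite and attains the constant $c_6=1/36$.
\end{Example}

Indeed, $\partial_2F_1+\partial_1F_2=0$, and
$$
d^\top\nabla F(x)d=5(3x_1^2-x_2^2)^2d_1^2+5(3x_2^2-x_1^2)^2d_2^2\geq0.
$$
Also, $\A v^6=(v_1^2+v_2^2)(9v_1^4-14v_1^2v_2^2+9v_2^4)>0$ for $v\neq0$. So every profile is a nonzero nonnegative polynomial, and $\A$ is strictly positive definite by (\ref{DP}). For $x=(1,1)^\top$ and $y=(-1,1)^\top$, we get $D(x,y)=16$ and $\A(x-y)^6=576=36\cdot16$.\ep
\medskip

By Theorem \ref{mono}(ii), symmetry alone does not improve the constant. For $m\geq6$, it does when combined with strict positive definiteness on the whole space.

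\begin{Theorem}\label{monosym}
Let $m=2k+2\geq4$, and let $\A\in\T_{m,n}$ be symmetric and strictly positive definite. With $s_m$ as in (\ref{constants}),
$$
D(x,y)\geq s_m\,\A(x-y)^m\quad\mbox{for all }x,y\in\R^n.
$$
The constant cannot be increased, even for $n=2$. Equality can occur with $x\neq y$ if and only if $m\in\{4,6\}$.
\end{Theorem}
{\bf Proof.} By (\ref{DP}) and Theorem \ref{weighted}, the best constant is $(m-1)\Lambda_k(w)$ for $w=1$ on $[0,1]$. From (\ref{jacobi}),
$$
h_{k-1}=\frac1{2k-1}\binom{2k-2}{k-1}^{-2},\qquad b_j=\frac{j^2}{4(4j^2-1)},\qquad\sum_{j=1}^Nb_j=\frac{N(N+1)}{8(2N+1)}.
$$
The two sums in (\ref{Lambdaeven}) therefore add up to
$$
\frac{k(k+1)}{8(2k+1)}+\frac{(k-1)(k-2)}{8(2k-3)}=\frac{(2k-1)(k^2-k-1)}{4(2k+1)(2k-3)},
$$
and $(m-1)\Lambda_k(w)=s_m$. For $m\geq8$, Theorem \ref{weighted} excludes equality. For $m\in\{4,6\}$, we have $s_m=2^{2-m}$, and equality holds whenever $y=-x$.\ep

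\subsection{Stability of the Solution to the TVI}

We now prove the main result. The set $X$ is fixed in advance in part (iii), so it may be the nonnegative orthant, a second-order cone or the whole space.

\begin{Theorem}\label{stability}
Let $m\geq4$ be even, and let $X\subseteq\R^n$ be a nonempty closed convex set.
\begin{itemize}
\item[(i)] Let $\A\in\T_{m,n}$ be positive definite, and strictly positive definite on $X$. Then the TVI$(X,\A,q)$ has a unique solution $x(q)$ for every $q$, and
\begin{equation}\label{holder}
\|x(q)-x(q')\|^{m-1}\leq\frac{\|q-q'\|}{c_m\lambda(\A)}\quad\mbox{for all }q,q'\in\R^n.
\end{equation}
\item[(ii)] If $\A$ is symmetric and strictly positive definite on $\R^n$, then $c_m$ may be replaced by $s_m$.
\item[(iii)] Suppose that $\dim X\geq2$. Then equality holds in (\ref{holder}) for some $q\neq q'$ and some tensor that is strictly positive definite on $\R^n$. Moreover, $s_m$ cannot be replaced by a larger number in (ii).
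\end{itemize}
\end{Theorem}
{\bf Proof.} By Theorem \ref{mono}, $D(x,y)\geq c_m\lambda(\A)\|x-y\|^m$ on $X$, so Lemma \ref{exist} gives existence and uniqueness. Let $x=x(q)$ and $y=x(q')$. Adding the two variational inequalities, we get
$$
D(x,y)\leq(x-y)^\top(q'-q)\leq\|x-y\|\,\|q-q'\|.
$$
This proves (i), and (ii) follows in the same way from Theorem \ref{monosym}.

To prove (iii), we first find $x,y\in X$ with $\|x\|=\|y\|$ and $x\neq\pm y$. The set $X$ contains a relatively open disc in some affine plane $\Pi$. Let $o$ be the projection of $0$ onto $\Pi$. Take $x\neq o$ in the disc, and take $y\neq x$ close to $x$ on the circle in $\Pi$ that has center $o$ and passes through $x$.

The vectors $x-y$ and $x+y$ are then nonzero and orthogonal. After an orthogonal change of coordinates,
$$
x=\rho(\tau,1,0,\ldots,0)^\top,\qquad y=\rho(-\tau,1,0,\ldots,0)^\top,\qquad\rho,\tau>0.
$$

Let $m=2k+2$, and let $Q$ be a monic nonnegative polynomial of degree $2k$ with $Q(t)=Q(1-t)$. Then
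$$
P(t)=(2\tau)^{2k}Q\Bigl(\frac12+\frac t{2\tau}\Bigr)
$$
is monic, nonnegative and even, and $V(P)=4\tau^2V(Q)$. Take a reflection invariant strictly positive definite tensor with $P_{e_2,e_1}=P$, and let $\A\in\T_{m,n}$ be its extension from Lemma \ref{lift}.

Put $q=-\A x^{m-1}$ and $q'=-\A y^{m-1}$. Then $x(q)=x$ and $x(q')=y$. By reflection invariance, $q$ and $q'$ differ only in the first coordinate. Therefore
\begin{equation}\label{ratio}
\|q-q'\|=(m-1)\rho^{m-1}\int_{-\tau}^\tau P=\|x-y\|^{m-1}\,(m-1)\int_0^1Q.
\end{equation}

First, let $Q=\pi_k^2$ as in Lemma \ref{cheb}, and take the tensor from Theorem \ref{general}. Then $\lambda(\A)=1$ and $(m-1)\int_0^1Q=c_m$, so (\ref{ratio}) gives equality in (\ref{holder}).

Second, let $Q$ be the perturbation (\ref{perturb}) of the symmetric minimizer in Proposition \ref{extremal}, for $w=1$ on $[0,1]$. Then $P>0$ and $V(P)<0$, so we can take the symmetric tensor from Theorem \ref{symmetric}(ii), with $\lambda(\A)>1-\varepsilon$. By (\ref{ratio}),
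$$
\frac{\|q-q'\|}{\lambda(\A)\|x(q)-x(q')\|^{m-1}}\leq\frac{m-1}{1-\varepsilon}\int_0^1Q.
$$
The right-hand side tends to $s_m$ as $\delta,\varepsilon\to0$.\ep
\medskip

A natural question is \emph{whether strict positive definiteness is needed for an estimate that holds on all closed convex sets}. The next observation shows that, for a positive definite tensor, it is needed even for uniqueness on sets containing $0$.

\begin{Proposition}
Let $\A\in\T_{m,n}$ be positive definite but not strictly positive definite. Then there are a triangle $X$ with vertex $0$ and a vector $q$ such that the TVI$(X,\A,q)$ has at least two solutions.
\end{Proposition}
{\bf Proof.} Take $x\neq y$ with $D(x,y)\leq0$. The function $t\mapsto D(x-ty,y-ty)$ is positive at $t=1$, so after translating the pair we may assume that $D(x,y)=0$. Since $m$ is even,
$$
D(\alpha z,\beta z)=(\alpha-\beta)(\alpha^{m-1}-\beta^{m-1})\A z^m>0\qquad(\alpha\neq\beta,\ z\neq0).
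$$
Hence $x$ and $y$ are linearly independent. Choose $\nu$ with $\nu^\top x=\nu^\top y=1$. Let $X$ be the triangle with vertices $0,x,y$, and let $q=-\A x^{m-1}-M\nu$ with $M>0$. Then $x$ is a solution, because $\nu^\top z\leq1$ on $X$. Also,
$$
(x-y)^\top(\A y^{m-1}+q)=0,\qquad -y^\top(\A y^{m-1}+q)=M-y^\top(\A y^{m-1}-\A x^{m-1}).
$$
So $y$ is a solution as well when $M$ is large.\ep

\subsection{Polynomial Optimization and Polynomial Norms}

Other weights in Theorem \ref{weighted} give other best constants. For a symmetric strictly positive definite tensor, the TVI is equivalent to minimizing $\varphi(x)=\frac1m\A x^m+q^\top x$ over $X$ \cite[Section 3]{WHQ}. We first determine how fast $\varphi$ must grow away from its minimizer.

\begin{Corollary}
Let $m=2k+2\geq4$, let $\A\in\T_{m,n}$ be symmetric and strictly positive definite, and let $x^*$ minimize $\varphi$ over a closed convex set $X$. Then, for all $x\in X$,
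$$
\varphi(x)-\varphi(x^*)\geq\frac{\sigma_m}{m}\,\A(x-x^*)^m,
$$
where
$$
\sigma_m=\frac{2(k+1)(8k^5-12k^4-2k^3+9k^2-2)}{(2k+1)(2k-1)^3}\,c_m.
$$
The constant cannot be increased, even for $X=\R^2$.
\end{Corollary}
{\bf Proof.} Let $v=x-x^*\neq0$. By Taylor's formula,
$$
\varphi(x)-\varphi(x^*)=v^\top\nabla\varphi(x^*)+(m-1)\int_0^1(1-t)P_{x^*,v}(t)\,dt.
$$
The first term on the right is nonnegative. If $X=\R^2$, it vanishes, and any point is the minimizer for a suitable $q$. By Theorem \ref{weighted} and a reflection of the variable, the best value of $\sigma_m$ is $m(m-1)\Lambda_k(w)$ for $w=t$ on $[0,1]$.

For $k=1$, this is $12h_1=1/3$, as stated. For $k\geq2$, we use Rodrigues' formula, by which $t\pi_j$ is a multiple of the $j$th derivative of $t^{j+1}(t-1)^j$. It gives
$$
\pi_j=t^j-\frac{j(j+1)}{2j+1}t^{j-1}+\frac{j(j^2-1)}{4(2j+1)}t^{j-2}-\cdots.
$$
The number $a_{k-1}$ is the sum of the zeros of $\pi_k$ minus that of $\pi_{k-1}$. Using also (\ref{jacobi}) and (\ref{V}), we obtain
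$$
h_{k-1}=\frac{2c_m}{k},\qquad b_j=\frac{j(j+1)}{4(2j+1)^2},
$$
$$
V(\pi_{k-1})=\frac{k(k-1)(k-2)}{2(2k-1)^2},\qquad\Delta=-\frac{k}{4k^2-1}.
$$
Substitution in (\ref{Lambda}) gives the stated value.\ep
\medskip

A norm on a real vector space is a \emph{polynomial norm of degree $m$} if its $m$th power is a homogeneous polynomial of degree $m$.

\begin{Corollary}
Let $m=2k+2\geq4$. The largest $\kappa$ such that (\ref{clarkson}) holds for all polynomial norms of degree $m$ and all $u,v$ is
$$
\kappa_m=\binom m2\int_{-1}^1\left[t^2+V(\pi_{k-1})\right]\pi_{k-1}(t)^2\,(1-|t|)\,dt,
$$
where $\pi_{k-1}$ is the monic orthogonal polynomial for the weight $1-|t|$ on $[-1,1]$. In particular,
$$
\kappa_4=\kappa_6=1,\qquad\kappa_8=\frac{47}{54},\qquad\kappa_{10}=\frac{13}{25},\qquad\kappa_m=\Theta(m^32^{-m}).
$$
\end{Corollary}
{\bf Proof.} On a finite-dimensional subspace containing $u$ and $v\neq0$, write $\|x\|^m=\A x^m$ with $\A$ symmetric. This form is convex and positive definite. So its profiles are nonzero and nonnegative, and $\A$ is strictly positive definite.

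Conversely, let $\A$ be symmetric and strictly positive definite. Then $(\A x^m)^{1/m}$ is the gauge of the symmetric convex body $\{x:\A x^m\leq1\}$, and hence a polynomial norm. Since
$$
\tfrac12\left(\|u+v\|^m+\|u-v\|^m\right)-\|u\|^m=\binom m2\int_{-1}^1(1-|t|)P_{u,v}(t)\,dt,
$$
the formula for $\kappa_m$ follows from Theorem \ref{weighted} and Proposition \ref{extremal}.

The even moments of the weight are $\int t^{2j}(1-|t|)\,dt=1/[(j+1)(2j+1)]$. For $k=1,2,3,4$, the minimizers are therefore
$$
t^2,\qquad t^4,\qquad\left(t^2+\tfrac13\right)\left(t^2-\tfrac16\right)^2,\qquad\left(t^2+\tfrac45\right)\left(t^3-\tfrac25t\right)^2,
$$
and integration gives the four values.

Finally, $\frac12(1-t^2)\leq1-|t|\leq1$, and $\Lambda_k$ is monotone in the weight. For the weights $1$ and $1-t^2$ on $[-1,1]$, a rescaling of (\ref{jacobi}) and Stirling's formula give $h_j=\Theta(4^{-j})$, and so $b_j=\Theta(1)$. By (\ref{Lambdaeven}), $\Lambda_k=\Theta(k4^{-k})$ for both weights, which proves the last assertion.\ep

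\section{Conclusions}

In this paper, we found the best constants in the monotonicity inequality and in the global H\"older estimate for the TVI, for tensors that are strictly positive definite on $\R^n$, with and without symmetry. The stability constants are the same for all closed convex sets of dimension at least two. The monotonicity inequality (\ref{monoineq}) holds for every order and needs strict positive definiteness only on $X$. The stability estimate also needs $\lambda(\A)>0$, and hence even order, so it does not cover every tensor allowed in the GUS theorem of \cite{WHQ}.

We close with two questions.

\begin{Question}
Our constructions use a large parameter $M$, which makes $\A(x-y)^m$ small compared with $\A x^m+\A y^m$. What is the best constant in (\ref{intro}) when the ratio of these two quantities is prescribed?
\end{Question}

\begin{Question}
Sums of $m$th powers satisfy (\ref{intro}) with $c=2^{2-m}$. Which other classes of structured strictly positive definite tensors retain this constant, at least up to a factor polynomial in $m$?
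\end{Question}

\begin{thebibliography}{99}

\bibitem{ACZ} A.A. Ahmadi, A. Chaudhry and J. Zhang, Higher-order Newton methods with polynomial work per iteration, arXiv:2311.06374.

\bibitem{BHW} X.-L. Bai, Z.-H. Huang and Y. Wang, Global uniqueness and solvability for tensor complementarity problems, J. Optim. Theory Appl. 170 (2016), 72--84.

\bibitem{C} P.L. Chebyshev, Sur les fonctions qui diff\`erent le moins possible de z\'ero, J. Math. Pures Appl. (2) 19 (1874), 319--346.

\bibitem{E} B. El Khadir, On sum of squares representation of convex forms and generalized Cauchy--Schwarz inequalities, arXiv:1909.07546.

\bibitem{FP} F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

\bibitem{GJY} R. Gonzalo, J.A. Jaramillo and D. Y\'a\~nez, Asymptotic smoothness, convex envelopes and polynomial norms, arXiv:1512.05407.

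\bibitem{H} V.T. Hieu, Solution maps of polynomial variational inequalities, J. Global Optim. 77 (2020), 807--824.

\bibitem{L} P. Lindqvist, Notes on the Stationary $p$-Laplace Equation, Springer, Cham, 2019.

\bibitem{R} B. Reznick, Banach spaces with polynomial norms, Pacific J. Math. 82 (1979), 223--235.

\bibitem{S} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, 1975.

\bibitem{WHQ} Y. Wang, Z.-H. Huang and L. Qi, Introduction to tensor variational inequalities, arXiv:1701.07677. Published as: Global uniqueness and solvability of tensor variational inequalities, J. Optim. Theory Appl. 177 (2018), 137--152.

\bibitem{Y} W.H. Yang, Error bounds for convex polynomials, SIAM J. Optim. 19 (2009), 1633--1647.

\bibitem{YLP} M. Yi, G. Li and T.K. Pong, Error bound for convex inequality systems via error-bound residual functions, arXiv:2612.36997.

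\end{thebibliography}

\end{document}
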